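\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\uf}{\underline{f}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Honest Inference for High-dimensional Thresholds without Smoothness or Sparsity:\\ Optimal Rates and an Exact Power Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

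\begin{document}
\maketitle

\begin{abstract}
A patient's minimal clinically important difference can be modelled as a linear threshold $\beta^{*T}Z$ at which the probability of reporting improvement crosses one half. Inference based on smoothed scores is valid only under smoothness, and it also needs sparsity when the dimension $d$ exceeds the sample size $n$. We dispense with both, assuming instead a correctly specified threshold, a known lower bound on the slope of the crossing, and known bounds on the design. For $d\le n^2$ we construct a confidence ball with finite-sample coverage around any pilot estimator. If the response probability is Lipschitz at the threshold, the radius is at most a constant times the pilot's actual error plus $(\sqrt d/n)^{1/3}$. If also the covariates are sub-Gaussian, $\beta^*$ is bounded and $d\ge\log n$, one data-driven procedure attains
\[
(s\log n/n)^{\ell/(2\ell+1)}+(\sqrt d/n)^{1/3}
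\]
for every sparsity $s\le n/\log n$ and H\"older smoothness $\ell\ge1$. We prove that this rate is optimal, up to logarithms in the first term, for the whole vector, for a new patient's threshold, and even for the coefficient of one binary covariate. Thus honest sets can shrink if and only if $d=o(n^2)$, and honest balls adapt to every smoothness once $s\ge(nd)^{1/3}$. Without a known slope bound, no honest set has diameter of smaller order than $(d/n)^{1/3}\wedge1$. At a benchmark model with known design, $d\to\infty$ and $d=o(n^2)$, we find the exact limiting probability with which a given radius can be certified. The Epanechnikov kernel attains it.
\end{abstract}

{\bf Key Words:} adaptive confidence sets; bandwidth selection; margin condition; maximum score; power envelope.

\section{Introduction}

\subsection{Motivation: A Threshold for the Next Patient}

The minimal clinically important difference of \citet{jsg} is the smallest change in a reported score that patients regard as worthwhile. It varies between patients. \citet{fnz} therefore model it as a linear function of a high-dimensional clinical profile, called the individualized minimal clinically important difference (iMCID), and \citet{fdnz} develop tests for it.

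Those tests are valid when the coefficients are very sparse and a conditional density has a specified number of derivatives. A clinician can check neither condition. What is needed is an interval for the next patient's threshold that is valid whether or not these conditions hold, and short when they do. Classical theory suggests that this is impossible, because the smoothing bias cannot be bounded from data. We show that the obstruction weakens as the dimension grows, and we determine when it disappears.

\subsection{Problem Formulation}

We observe independent copies of $(X,Y,Z)$. Here $X\in\R$ is the score change, $Y=\pm1$ records whether the patient feels improved, and $Z\in\R^d$ is the profile. Put $m(x,z)=\E(Y\mid X=x,Z=z)$ and
\[
\chi(t)=\sgn(t)(|t|\wedge1),\qquad \rho(t)=t\chi(t).
\]
Our model is the margin condition
\begin{equation}\label{margin}
(x-\beta^{*T}z)\,m(x,z)\ \ge\ \mu\,\rho(x-\beta^{*T}z)\qquad\text{for all }(x,z),
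\end{equation}
with a known $\mu\in(0,1)$. It holds in the model $Y=\sgn(X-\beta^{*T}Z+e)$ of \citet{manski} whenever the conditional law of $e$ given $(X,Z)$ has median zero and a density of at least $\mu/2$ on $[-1,1]$. The function $m$ may be discontinuous and non-monotone, and $\beta^*$ may be dense.

We consider three targets: the vector $\beta^*$, its first coordinate $\theta^*$, and the threshold $\beta^{*T}Z_{\rm new}$ of a new patient. In the last case $Z_{\rm new}$ is an independent copy of $Z$, the interval may depend on it, and probabilities include its randomness. Fix $\alpha\in(0,1/6)$. A confidence set is \emph{honest} over a class if its coverage is at least $1-\alpha$ under every law in the class, at the given sample size. We require honesty over a class with no smoothness or sparsity, and measure size on its smooth and sparse subclasses.

\subsection{From Smooth Models to Honest Inference}

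The maximum score estimator converges at the cube-root rate \citep{kp}, which becomes $(d/n)^{1/3}$ up to logarithms in growing dimension \citep{mbr}. Kernel smoothing gives faster rates \citep{horowitz,cjlz}, and \citet{fnz} obtain $(s\log d/n)^{\ell/(2\ell+1)}$ for sparse vectors. The decorrelated score test of \citet{fdnz} detects a coefficient of order $n^{-\ell/(2\ell+1)}$. Its data-driven bandwidth requires more smoothness than the order of the kernel, so its validity still rests on smoothness. \citet{llsw} obtain root-$n$ inference from surrogate scores under further restrictions on the model.

In the other direction, \citet{ru} give finite-sample inference under the median restriction alone, and \citet{tk} give honest sets by sample splitting. Neither attains the smoothed rates. Theorem~\ref{thm:nomargin} below shows that no procedure can do so without a quantitative assumption such as \eqref{margin}.

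Honest intervals for a function value cannot adapt to smoothness \citep{low}. Honest $L_2$ balls can adapt partly, because a squared distance is easier to estimate than a vector \citep{li,baraud,cl,rv}. See \citet{nvdg} for sparse regression and \citet{al} for binary regression. We borrow this principle, which also underlies \citet{kv}. It does not apply directly here: the distance to $\beta^*$ is visible only through values of $m$ on a hyperplane, and we assume no continuity with which to estimate them. We replace continuity by a sign inequality, in the spirit of the shape-restricted bands of \citet{dumbgen}. The correlation between a halfspace's error and the gradient on a band around it is used algorithmically by \citet{dktz}.

\subsection{Our Contributions}

First, under \eqref{margin} and the design bounds of Assumption~\ref{a2}, we construct a finite-sample certificate for the error of any pilot estimator (Theorem~\ref{thm:cert}). It costs $O(nd)$ operations and uses the fixed bandwidth $(\sqrt d/n)^{1/3}$.

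Second, we determine the optimal honest size for all three targets. For $\log n\le d\le n^2$, over the subclasses of Definition~\ref{def}, it is
\begin{equation}\label{rate}
(s/n)^{\ell/(2\ell+1)}+(\sqrt d/n)^{1/3},
\end{equation}
up to logarithms in the first term only (Theorems~\ref{thm:adapt} and~\ref{thm:lower}). When $s\ge(nd)^{1/3}$, a ball that is valid with no smoothness is therefore as small, up to logarithms, as if $\ell$ and $s$ were known. For one coefficient of a binary covariate the result is negative: without assumed smoothness and sparsity, no debiasing method can improve on projecting the ball by more than logarithmic factors.

Third, we show that a known margin is necessary (Theorem~\ref{thm:nomargin}), and at a benchmark model we compute its value exactly (Theorem~\ref{thm:exact}). If the true slope is $\lambda>\mu$, the best radius is an explicit multiple of $\mu^{-5/6}(\lambda-\mu)^{1/6}(\sqrt d/n)^{1/3}$.

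The results have limits. Unlike \citet{fdnz}, we assume a correctly specified linear threshold, and the user must supply the margin and design constants. The finite-sample constants are conservative. The certificate is cheap, but the pilot analysed in Section~\ref{sec:adapt} involves a search over supports. We report no numerical study.

\subsection{Paper Structure and Notation}

Section~\ref{sec:method} constructs the certificate and Section~\ref{sec:theory} gives its guarantees. Section~\ref{sec:adapt} treats bandwidth selection and Section~\ref{sec:opt} treats optimality. The Supplement contains the proofs.

We write $\|v\|$ for the Euclidean norm and $\|v\|_{(k)}$ for the Euclidean norm of the $k\wedge d$ entries of largest modulus. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. For a kernel $K$, put $K_a(u)=K(u/a)/a$. Constants $c,C>0$ may change between lines and never depend on $n$, $d$ or $s$.

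\section{Methodology}\label{sec:method}

\subsection{Review of the Smoothed Score}

Let $\hb$ be a pilot estimator that is independent of the sample $(X_i,Y_i,Z_i)_{i\le n}$ and takes values in $\Omega=\{\beta:\|\beta\|\le B\}$. In this section expectations are conditional on $\hb$. Take $K(t)=\frac34(1-t^2)_+$ and define
\[
U_i=X_i-\hb^TZ_i,\qquad \xi_i=K_a(U_i)Y_iZ_i,\qquad \eta_i=K_a(U_i)Y_iU_i .
\]
The mean $\sG=\E\xi_1$ is the gradient of the smoothed misclassification risk at $\hb$. The usual analysis compares $\sG$ with the unsmoothed gradient, and this is the step that needs smoothness. We avoid the comparison by also using the scalar $\sA=\E\eta_1$.

\subsection{A Certificate for the Estimation Error}

Put $\Delta=\beta^*-\hb$, so that $X-\beta^{*T}Z=U-\Delta^TZ$. Multiplying \eqref{margin} by the nonnegative weight $K_a(U)$ and taking expectations gives
\begin{equation}\label{key}
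\mu\,\E[K_a(U)\rho(U-\Delta^TZ)]\ \le\ \sA-\Delta^T\sG\ \le\ \sA+\|\Delta\|\,\|\sG\| .
\end{equation}
There is no approximation error in \eqref{key}. For small $\Delta$ the left side is quadratic in $\|\Delta\|$, while the right side is linear. Upper confidence bounds for $\sA$ and $\|\sG\|$ therefore bound $\|\Delta\|$.

Estimating the vector $\sG$ incurs a squared error of order $d/(na)$, but $\|\sG\|^2$ can be estimated with error of order $\sqrt d/(na)$ when it is small. At a regular model and an accurate pilot, $\sA$ is of order $a^2$. Balancing the last two quantities gives $a=(\sqrt d/n)^{1/3}$.

\subsection{Detailed Implementation}

Let $\bar f$ and $\uf$ be the design constants of Assumption~\ref{a2}. Set
\[
a=(\sqrt d/n)^{1/3},\qquad \nu^2=\frac{\bar f}{na},\qquad q=\sqrt{2/\alpha},\qquad w=(2q^2+q\sqrt{2d})\nu^2 .
\]
Compute
\[
T=\frac{\|\sum_i\xi_i\|^2-\sum_i\|\xi_i\|^2}{n(n-1)},\qquad \bar\eta=\frac1n\sum_i\eta_i,
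\]
and then
\[
\widehat N=(2T_++2w)^{1/2},\qquad \widehat A=\bar\eta_++qa\nu+\mu\bar fa^2,\qquad
\widehat r=\frac{4\widehat N}{\mu\uf}+\Big(\frac{4\widehat A}{\mu\uf}\Big)^{1/2}.
\]
The confidence set is $\widehat\cC=\{\beta:\|\beta-\hb\|\le\widehat r\}$ if $\widehat r<1$, and $\widehat\cC=\R^d$ otherwise.

When $\widehat r<1$ we report $\hb_j\pm\widehat r$ for the coefficients and $\hb^TZ_{\rm new}\pm\widehat r/\sqrt{\alpha'}$ for a new patient. Otherwise we report the whole line. On the event $\beta^*\in\widehat\cC$, all coefficient intervals cover simultaneously. On the same event, Chebyshev's inequality and Assumption~\ref{a2} show that the patient interval covers for all but a fraction $\alpha'$ of patients. Using $\alpha/2$ for both $\alpha$ and $\alpha'$ makes that interval honest at level $1-\alpha$.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

All conditions refer to fixed versions of $m$ and of the conditional density.

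\begin{assumption}\label{a1}
The margin condition \eqref{margin} holds for some $\beta^*\in\R^d$.
\end{assumption}

\begin{assumption}\label{a2}
Given $Z=z$, the variable $X$ has a density $f(x\mid z)\le\bar f$. For all $v\in\R^d$, $\beta\in\Omega$ and $|u|\le1$,
\[
\E(v^TZ)^2\le\|v\|^2,\qquad \E\big[f(\beta^TZ+u\mid Z)\,\rho(v^TZ)\big]\ge\uf\,\rho(\|v\|).
\]
\end{assumption}

Let $\cM$ be the class of laws satisfying both assumptions. Assumption~\ref{a2} concerns only $(X,Z)$. Its last condition says that patients near a candidate threshold have nondegenerate profiles. It allows an intercept and a discontinuous density.

For example, suppose that $\E ZZ^T=I$, that $\E(v^TZ)^4\le3\|v\|^4$, and that $f(x\mid z)\ge f_0$ for $|x|\le4B+1$. The Paley--Zygmund inequality gives $\PP(|v^TZ|\ge\|v\|/2)\ge3/16$, and Chebyshev's inequality gives $\PP(|\beta^TZ|>4B)\le1/16$. Hence the last condition holds with $\uf=f_0/32$.

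\subsection{Theoretical Results}

\begin{lemma}\label{lem:key}
For every law in $\cM$, every $\hb\in\Omega$ and every $a\in(0,1]$,
\[
\tfrac14\mu\uf\,\rho(\|\Delta\|)\le\mu\bar fa^2+\sA+\|\Delta\|\,\|\sG\| .
\]
\end{lemma}

\begin{theorem}\label{thm:cert}
Let $n\ge2$ and $d\le n^2$. For every law in $\cM$ and every independent pilot $\hb\in\Omega$, there is an event of probability at least $1-\alpha$ on which $\beta^*\in\widehat\cC$. If in addition
\begin{equation}\label{lip}
|m(x,z)|\le\Lambda|x-\beta^{*T}z|\qquad\text{for all }(x,z),
\end{equation}
then on the same event
\[
\widehat r\le C\big\{\|\hb-\beta^*\|+(\sqrt d/n)^{1/3}\big\},
\]
where $C$ depends only on $(\alpha,\mu,\bar f,\uf,\Lambda)$.
\end{theorem}

Condition \eqref{lip} is needed only for the size of the set, and $\Lambda$ need not be known. The theorem is informative for $n\ll d\ll n^2$, although no estimator is uniformly consistent over $\cM$ in that range when $\cM$ contains the benchmark design of Section~\ref{sec:opt}; see \eqref{converse}. The certificate recognizes an accurate pilot without knowing why it is accurate.

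\begin{remark}
The event in Theorem~\ref{thm:cert} does not depend on $\mu$ or $\uf$. One may therefore plot $\widehat r$ against $\mu$, with coverage holding simultaneously for all correct values. The proof uses only $|Y|\le1$. It also covers the weighted risk of \citet{fdnz} with known weights $0<w(y)\le1$, on replacing $Y$ by $w(Y)Y$ throughout, including in the definition of $m$.
\end{remark}

\section{Data-Driven Bandwidth Selection}\label{sec:adapt}

The certificate separates validity from estimation, so the pilot may be tuned in any way on independent data. We now give a pilot that makes the ball small on all of the following classes at once.

\begin{definition}\label{def}
For $\ell\ge1$, let $\cH(s,\ell,\Lambda)$ consist of the laws in $\cM$ that satisfy \eqref{lip} and the following conditions.
\begin{enumerate}
\item[(i)] $\beta^*\in\Omega$ and $\|\beta^*\|_0\le s$.
\item[(ii)] $\E\exp\{(v^TZ)^2/\Lambda^2\}\le2$ for all unit vectors $v$.
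\item[(iii)] For every $z$, the function $g(x,z)=f(x\mid z)m(x,z)$ has $j=\lceil\ell\rceil-1$ derivatives in $x$, and $|\partial_x^jg(x,z)-\partial_x^jg(x',z)|\le\Lambda|x-x'|^{\ell-j}$.
\end{enumerate}
\end{definition}

We use three independent samples of size $n$. Let $\mathcal K$ be a real Schwartz function whose Fourier transform equals one near the origin, so that $\int\mathcal K=1$ and all higher moments of $\mathcal K$ vanish. On the first sample, put
\[
\widehat S_h(\beta)=\frac1n\sum_i\mathcal K_h(X_i-\beta^TZ_i)Y_iZ_i,\qquad
\widetilde\beta_{k,h}\in\operatorname*{argmin}_{\beta\in\Omega,\ \|\beta\|_0\le k}\|\widehat S_h(\beta)\|_{(2k)},
\]
for all powers of two $k\in[1,2d]$ and $h\in[1/n,1]$. Let $\hb$ be the candidate for which $\sgn(X-\beta^TZ)$ makes the fewest errors on the second sample. Compute $\widehat\cC$ on the third sample.

\begin{theorem}\label{thm:adapt}
Let $n\ge12$ and $\log n\le d\le n^2$. The set $\widehat\cC$ is honest over $\cM$. For every $\ell\ge1$ and $\Lambda>0$ there is a constant $C$ such that, for all $1\le s\le d\wedge(n/\log n)$ and every law in $\cH(s,\ell,\Lambda)$,
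\[
\widehat r\le C\big\{(s\log n/n)^{\ell/(2\ell+1)}+(\sqrt d/n)^{1/3}\big\}
\]
with probability at least $1-2\alpha-2/n$.
\end{theorem}

The procedure uses none of $s$, $\ell$ and $\Lambda$. The selection step is the usual hold-out argument under a margin condition \citep{massart}. Any computationally convenient pilot, such as that of \citet{fnz}, may be substituted without affecting coverage.

\section{Optimality}\label{sec:opt}

\subsection{Lower Bounds for the Three Targets}

Our lower bounds hold even when the design is known. Let $d\ge2$ and write $Z=(Z_1,W)$. Under the benchmark design $Q$, the variables $X\sim N(0,1)$, $W\sim N(0,I_{d-1})$ and $Z_1$ are independent, and $Z_1=\pm1$ with equal probability. One may think of $Z_1$ as a randomized treatment.

Let $\cM_Q(\mu)$ be the class of laws with design $Q$ that satisfy \eqref{margin}. We assume that $\bar f\ge\varphi(0)$ and $\uf\le\varphi(4B+1)/32$, so that $\cM_Q(\mu)\subset\cM$.

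Fix an odd function $m_0$ with bounded derivatives of all orders such that
\[
\sup|m_0|<1,\qquad xm_0(x)\ge\mu'\rho(x)\quad\text{for some }\mu'>\mu .
\]
A rescaled hyperbolic tangent will do for any $\mu<1$. Put $\lambda=m_0'(0)\ge\mu'$. Let $P_0$ have design $Q$ and $m(x,z)=m_0(x)$. This law is infinitely smooth and has $\beta^*=0$.

The \emph{size} of a procedure means the diameter of a set for $\beta^*$, or the length of an interval for $\theta^*$ or for $\beta^{*T}Z_{\rm new}$.

\begin{theorem}\label{thm:lower}
Consider any procedure for one of the three targets that is honest over $\cM_Q(\mu)$.
\begin{enumerate}
\item[(a)] Under $P_0$, with probability at least $1-3\alpha$, its size is at least $c\{(\sqrt d/n)^{1/3}\wedge1\}$.
\item[(b)] Let $\ell\ge1$, $1\le s\le(d-1)\wedge n$ and $\Lambda\ge\Lambda_0(\ell,\mu,m_0)$. There is a law in $\cH(s,\ell,\Lambda)$ under which, with probability at least $1-3\alpha$, its size is at least
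\[
c\,(s/n)^{\ell/(2\ell+1)}\big/\sqrt{\log(es)} .
\]
\end{enumerate}
The constant $c$ depends only on $(\alpha,\mu,m_0,B)$ and, in (b), on $\ell$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\ell\ge1$ and $\Lambda\ge\Lambda_0$. Suppose that $\log n\le d=o(n^2)$, $1\le s\le d$ and $s\log n=o(n)$. For each target, let $r^*$ be the infimum, over procedures honest over $\cM$, of the largest median size over $\cH(s,\ell,\Lambda)$. For large $n$,
\[
c\Big\{\frac{(s/n)^{\ell/(2\ell+1)}}{\sqrt{\log(es)}}+\Big(\frac{\sqrt d}n\Big)^{1/3}\Big\}\le r^*\le C\Big\{\Big(\frac{s\log n}n\Big)^{\ell/(2\ell+1)}+\Big(\frac{\sqrt d}n\Big)^{1/3}\Big\}.
\]
\end{corollary}

The corollary follows from Theorems~\ref{thm:adapt} and~\ref{thm:lower}, using $s-1$ in place of $s$ when $s=d$. If $d\ge cn^2$, Theorem~\ref{thm:lower}(a) shows that no honest set shrinks, even at $P_0$.

Up to logarithms, the first term of \eqref{rate} is the minimax rate for estimating $\beta^*$ when $s$ and $\ell$ are known; see \eqref{converse} and Step 1 of Section~\ref{pf:adapt}. It dominates the second term exactly when
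\[
s^{3\ell}\ge d^{\ell+1/2}n^{\ell-1}.
\]
For $s\le n$ this holds for all $\ell$ if $s\ge(nd)^{1/3}$, and the exponent $1/3$ cannot be lowered. In the dense case $s=d$, the condition is $d\ge n^{2/7}$ for $\ell=2$, and $d\ge\sqrt n$ suffices for all $\ell$. In fixed dimension, honest sets remain of order at least $n^{-1/3}$ however smooth the truth is.

The next result shows that the margin must be known.

\begin{theorem}\label{thm:nomargin}
Any set for $\beta^*$ that is honest over $\bigcup_{\mu>0}\cM_Q(\mu)$ has diameter at least $c\{(d/n)^{1/3}\wedge1\}$ with $P_0$-probability at least $1-3\alpha$.
\end{theorem}

\subsection{An Exact Power Envelope}

The best chance of certifying radius $r$ at $P_0$ is
\[
\Pi_n(r)=\sup\big\{P_0\big(\cC\subset\{\beta:\|\beta\|<r\}\big):\ \cC\text{ is honest over }\cM_Q(\mu)\big\}.
\]

\begin{theorem}\label{thm:exact}
Suppose that $d\to\infty$, $d=o(n^2)$, and
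\[
\frac{16\,\varphi(0)}{15}\cdot\frac{\mu^{5/2}}{\sqrt{\lambda-\mu}}\cdot\frac{nr^3}{\sqrt{2d}}\longrightarrow\sigma\in(0,\infty).
\]
Then $\Pi_n(r)\to\Phi(\sigma-z_\alpha)$. The limit is approached by sets based on $(T,\bar\eta)$, with pilot $0$, the Epanechnikov kernel and bandwidth $a=r\sqrt{\mu/(\lambda-\mu)}$.
\end{theorem}

As with any power envelope, the attaining set is tuned to $P_0$, while its coverage holds over the whole class. Replacing $X$ by $X+\beta_0^TZ$ transfers the statement to any centre $\beta_0$.

The kernel appears for a specific reason. A rival law with $\|\beta^*\|=r$ must reproduce $\E(Y\mid X)$, because that function is easy to estimate. The margin condition then forces a covariance of size at least $\{\mu r^2-(\lambda-\mu)x^2\}_+/r$ between $Y$ and $\beta^{*T}Z/r$ at $X=x$. This profile is the Epanechnikov parabola. All nonlinear dependence on $\beta^{*T}Z$ is asymptotically invisible, so the rival can meet the bound. Sharp asymptotics of this Gaussian type are familiar from signal detection \citep{is}.

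\begin{thebibliography}{99}\small
\bibitem[Aronow and Lopatto(2026)]{al} Aronow, P. M. and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.
\bibitem[Baraud(2004)]{baraud} Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.} 32, 528--551.
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Bruna et al.(2021)]{clwe} Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. \emph{Proc. STOC}.
\bibitem[Cai and Low(2006)]{cl} Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. \emph{Ann. Statist.} 34, 202--228.
\bibitem[Chen et al.(2024)]{cjlz} Chen, X., Jing, W., Liu, W. and Zhang, Y. (2024). Distributed estimation and inference for semiparametric binary response models. \emph{Ann. Statist.} 52, 922--947.
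\bibitem[Diakonikolas et al.(2017)]{dks} Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.
\bibitem[Diakonikolas et al.(2020)]{dktz} Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. \emph{Proc. COLT}.
\bibitem[D\"umbgen(2003)]{dumbgen} D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9, 423--449.
\bibitem[Fan(1991)]{fan} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\bibitem[Feng et al.(2021)]{fdnz} Feng, H., Duan, J., Ning, Y. and Zhao, J. (2021). Test of significance for high-dimensional thresholds with application to individualized minimal clinically important difference. arXiv:2108.04306.
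\bibitem[Feng et al.(2022)]{fnz} Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. \emph{Ann. Statist.} 50, 2284--2305.
\bibitem[Hall(1984)]{hall} Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.
\bibitem[Horowitz(1992)]{horowitz} Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60, 505--531.
\bibitem[Ingster and Suslina(2003)]{is} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\bibitem[Jaeschke et al.(1989)]{jsg} Jaeschke, R., Singer, J. and Guyatt, G. H. (1989). Measurement of health status: ascertaining the minimal clinically important difference. \emph{Controlled Clinical Trials} 10, 407--415.
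\bibitem[Janson(1995)]{janson} Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4, 369--405.
\bibitem[Kim and Pollard(1990)]{kp} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\bibitem[Kong and Valiant(2018)]{kv} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Proc. NeurIPS}.
\bibitem[Li(1989)]{li} Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1001--1008.
\bibitem[Liu et al.(2026)]{llsw} Liu, N., Liu, Y., Sasaki, Y. and Wan, Y. (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.
\bibitem[Low(1997)]{low} Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\bibitem[Manski(1985)]{manski} Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. \emph{J. Econometrics} 27, 313--333.
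\bibitem[Massart(2007)]{massart} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\bibitem[Mukherjee et al.(2021)]{mbr} Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Ann. Statist.} 49, 3324--3357.
\bibitem[Nickl and van de Geer(2013)]{nvdg} Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. \emph{Ann. Statist.} 41, 2852--2876.
\bibitem[Robins and van der Vaart(2006)]{rv} Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.
\bibitem[Rosen and Ura(2025)]{ru} Rosen, A. M. and Ura, T. (2025). Finite sample inference for the maximum score estimand. \emph{Rev. Econ. Stud.}
\bibitem[Takatsu and Kuchibhotla(2025)]{tk} Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
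\end{thebibliography}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\bf\Large Supplemental Material\end{center}

\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:key}}

The function $\rho$ increases with $|t|$ and satisfies $\rho(2t)\le4\rho(t)$. Hence $\rho(t)\le4\rho(u-t)+4\rho(u)$. By Assumption~\ref{a2},
\[
\E[K_a(U)\rho(\Delta^TZ)]=\int K_a(u)\,\E\big[f(\hb^TZ+u\mid Z)\rho(\Delta^TZ)\big]\,du\ge\uf\rho(\|\Delta\|),
\]
and $\E[K_a(U)\rho(U)]\le\bar fa^2$. Substituting these bounds into \eqref{key} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}

Condition on $\hb$. Since $\int K^2=3/5$, the covariance matrix $\Sigma$ of $\xi_1$ satisfies $\Sigma\preceq\{3\bar f/(5a)\}I$. The Hoeffding decomposition of $T$ is
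\begin{equation}\label{hoeff}
T=\|\sG\|^2+\frac2n\sum_i\sG^T(\xi_i-\sG)+\frac2{n(n-1)}\sum_{i<j}(\xi_i-\sG)^T(\xi_j-\sG).
\end{equation}
Its random terms are centred and uncorrelated, so
\[
\Var T=\frac4n\sG^T\Sigma\sG+\frac{2\tr\Sigma^2}{n(n-1)}\le4\nu^2\|\sG\|^2+2d\nu^4 .
\]
Also $\Var\bar\eta\le\bar fa/n=a^2\nu^2$. By Chebyshev's inequality, with probability at least $1-\alpha$ we have both $|\bar\eta-\sA|\le qa\nu$ and
\[
\big|T-\|\sG\|^2\big|\le2q\nu\|\sG\|+q\sqrt{2d}\,\nu^2\le\tfrac12\|\sG\|^2+w .
\]
On this event,
\begin{equation}\label{sandwich}
\|\sG\|^2\le\widehat N^2\le3\|\sG\|^2+4w,\qquad
\sA+\mu\bar fa^2\le\widehat A\le|\sA|+2qa\nu+\mu\bar fa^2 .
\end{equation}

Write $t=\|\Delta\|$ and $c_*=\mu\uf/4$. Lemma~\ref{lem:key} gives $c_*\rho(t)\le\widehat A+\widehat Nt$. If $\widehat r\ge1$, coverage is trivial, so suppose that $\widehat r<1$. If $t>1$, dividing by $c_*t$ gives $1\le\widehat A/c_*+\widehat N/c_*\le\widehat r$, a contradiction. Thus $t\le1$ and $c_*t^2\le\widehat A+\widehat Nt$, which implies $t\le\widehat r$.

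Under \eqref{lip}, for each unit vector $v$,
\[
|v^T\sG|\le\Lambda\bar f\int K_a(u)\,\E\big[|v^TZ|\,|u-\Delta^TZ|\big]\,du\le\Lambda\bar f(a+t).
\]
Similarly $|\sA|\le\Lambda\bar fa(a+t)$. Since $\sqrt d\,\nu^2=\bar fa^2$, the upper bounds in \eqref{sandwich} give $\widehat N\le C(a+t)$ and $\widehat A\le C(a+t)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{pf:adapt}

Honesty follows from Theorem~\ref{thm:cert}. For the radius we use Bernstein's inequality \citep[Theorem 2.10]{blm}: if i.i.d.\ variables satisfy $\E|V_i|^j\le j!\,v_1c_1^{j-2}/2$ for all $j\ge2$, then their average deviates from its mean by more than $\sqrt{2v_1x/n}+c_1x/n$ with probability at most $2e^{-x}$.

Put $S(\beta)=\E[Zg(\beta^TZ,Z)]$. By \eqref{lip}, $S(\beta^*)=0$. By Assumptions~\ref{a1} and~\ref{a2}, for $\beta\in\Omega$,
\begin{equation}\label{mono}
(\beta-\beta^*)^TS(\beta)\ge\mu\uf\rho(\|\beta-\beta^*\|)\ge c\|\beta-\beta^*\|^2 .
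\end{equation}

\emph{Step 1: one candidate is accurate.} Let $h_*=(s\log n/n)^{1/(2\ell+1)}$, and choose grid points $k\in[s,2s)$ and $h\in(h_*/2,h_*]$. Taylor's theorem and the vanishing moments of $\mathcal K$ give $\|\E\widehat S_h(\beta)-S(\beta)\|\le Ch^\ell$ for every $\beta$. For a unit vector $v$ and $j\ge2$,
\[
\E|\mathcal K_h(X-\beta^TZ)Yv^TZ|^j\le j!\,C^jh^{1-j}.
\]
Thus Bernstein's inequality applies with $v_1$ and $c_1$ of order $1/h$.

Take an $n^{-6}$-net of the $k$-sparse vectors in $\Omega$, and a $1/2$-net of the unit sphere on each support of size $2k\wedge d$. Since $d\le n^2$, there are at most $\exp(Ck\log n)$ pairs of net points. By Markov's inequality, $n^{-1}\sum_i\|Z_i\|^2\le nd$ with probability at least $1-1/n$. On that event $\widehat S_h$ is $Cn^5$-Lipschitz, as is its mean. A union bound, together with $k\log n/(nh)\le4h_*^{2\ell}\le4$, now gives
\[
\sup_{\beta\in\Omega,\ \|\beta\|_0\le k}\|\widehat S_h(\beta)-S(\beta)\|_{(2k)}\le Ch_*^\ell
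\]
with probability at least $1-2/n$. Since $\beta^*$ is feasible and $S(\beta^*)=0$, it follows that $\|S(\widetilde\beta_{k,h})\|_{(2k)}\le Ch_*^\ell$. The vector $\widetilde\beta_{k,h}-\beta^*$ is $2k$-sparse, so \eqref{mono} yields
\[
t_0:=\|\widetilde\beta_{k,h}-\beta^*\|\le Ch_*^\ell .
\]

\emph{Step 2: selection.} For $\beta=\beta^*+v\in\Omega$, the excess misclassification risk is
\[
\mathcal E(\beta)=\E\int_{\beta^{*T}Z}^{\beta^TZ}g(x,Z)\,dx=\int_0^1v^TS(\beta^*+uv)\,du .
\]
By \eqref{mono} and \eqref{lip}, it lies between $c\|v\|^2$ and $C\|v\|^2$. The difference between the losses of $\beta$ and $\beta^*$ is bounded by one and has second moment at most $\bar f\|v\|$.

There are $M\le C\log^2n$ candidates, and $\log(2M/\alpha)/n\le C\sqrt d/n=Ca^3$ because $d\ge\log n$. Condition on the first sample. By Bernstein's inequality, with probability at least $1-\alpha$, each candidate's empirical excess risk is within $C\{(\|v\|a^3)^{1/2}+a^3\}$ of $\mathcal E$. Hence $t=\|\hb-\beta^*\|$ satisfies
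\[
ct^2\le Ct_0^2+C\{(t+t_0)a^3\}^{1/2}+Ca^3 .
\]
As $a\le1$, this gives $t\le C(t_0+a)$. Theorem~\ref{thm:cert} completes the proof. \qed

\section{Proofs of the Optimality Results}

\subsection{Two technical lemmas}

We hide a perturbation along a random direction and match its low-order moments, a device familiar from \citet{dks}. The difficulty here is to do so while preserving \eqref{margin}.

Let $\zeta\sim N(0,1)$ and $p=d-1$. Consider a measurable function $\psi(x,z_1,\zeta)$ such that
\begin{equation}\label{match}
|\psi|\le1,\qquad \E_\zeta\psi(x,z_1,\zeta)=m_0(x)\quad\text{for all }(x,z_1).
\end{equation}
For a unit vector $\omega\in\R^p$, let $P_\omega$ have design $Q$ and regression function $\psi(X,Z_1,\omega^TW)$. Let $\bar P$ be the mixture of $P_\omega^n$ over uniform $\omega$, and put $L=d\bar P/dP_0^n$. With $D=\psi-m_0$, define
\[
\kappa=\E\frac{D(X,Z_1,\zeta)^2}{1-m_0(X)^2},\qquad
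\kappa_1=\E\frac{\{\E_\zeta[\zeta D(X,Z_1,\zeta)]\}^2}{1-m_0(X)^2}\le\kappa .
\]

\begin{lemma}\label{lem:chi}
If $2n\kappa<p$, then
\[
\E_0L^2\le\Big(1-\frac{2n\kappa}p\Big)^{-1/2}\exp\Big\{\frac{n^2\kappa_1^2}{2(p-2n\kappa)}\Big\}.
\]
\end{lemma}

\begin{proof}
The likelihood ratio of one observation is $l_\omega=1+YD/(1+Ym_0)$. Put $\tau=\omega^T\omega'$. Summing over $Y$ and expanding $D$ in Hermite polynomials of $\zeta$ gives
\[
0\le\E_0[l_\omega l_{\omega'}]=1+\sum_{j\ge1}\kappa_j\tau^j\le1+\kappa_1\tau+\kappa\tau^2,
\]
where $\kappa_j\ge0$ and $\sum_j\kappa_j=\kappa$. The term $j=0$ vanishes by \eqref{match}.

For independent uniform $\omega,\omega'$, the variable $\tau$ is symmetric and $\E\tau^{2j}\le(2j-1)!!/p^j$. Hence $\E e^{t\tau}\le e^{t^2/(2p)}$. With an independent $N\sim N(0,1)$,
\[
\E_0L^2\le\E e^{n\kappa_1\tau+n\kappa\tau^2}=\E e^{(n\kappa_1+\sqrt{2n\kappa}N)\tau}\le\E\exp\frac{(n\kappa_1+\sqrt{2n\kappa}N)^2}{2p}.
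\]
The last Gaussian integral equals the stated bound.
\end{proof}

For $0<\epsilon\le1$ and $|\theta|\le\epsilon$, write $I=x-\theta z_1-\epsilon\zeta$. If
\begin{equation}\label{adm}
I\,\psi(x,z_1,\zeta)\ge\mu\rho(I),
\end{equation}
then $P_\omega\in\cM_Q(\mu)$ with $\beta^*=(\theta,\epsilon\omega)$. The next lemma handles the region far from the threshold.

\begin{lemma}\label{lem:outer}
There are constants $V_0,c,C$, depending only on $(\mu,m_0)$, such that $\psi$ can be defined on $|x|>V_0\epsilon$ to satisfy \eqref{match}, \eqref{adm} and
\[
\E_\zeta D^2\le Cx^2e^{-cx^2/\epsilon^2}.
\]
\end{lemma}

\begin{proof}
By symmetry take $x>0$. Fix $\iota_0\in(0,1/4)$ with $(1+2\iota_0)\mu<\mu'$, and take $V_0\ge1/\iota_0$. The event $E_x=\{\epsilon|\zeta|\le\iota_0x\}$ then has probability at least $1/2$. Set $\psi=\mu\chi(I)$ off $E_x$, and $\psi=m_0(x)+e_1$ on $E_x$, where
\[
e_1=\E_\zeta\big[\{m_0(x)-\mu\chi(I)\}1_{E_x^c}\big]\big/\PP(E_x).
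\]
Then $\E_\zeta\psi=m_0(x)$.

Off $E_x$ we have $|m_0(x)-\mu\chi(I)|\le C(\epsilon|\zeta|\wedge1)$. Gaussian tail bounds therefore give $|e_1|\le C\chi(x)e^{-cx^2/\epsilon^2}$ and the asserted bound on $\E_\zeta D^2$.

On $E_x$ we have $0<I\le(1+2\iota_0)x$. If $V_0$ is large, then on this event
\[
\mu\chi(I)\le(1+2\iota_0)\mu\chi(x)\le m_0(x)+e_1\le1 .
\]
This proves \eqref{adm} and $|\psi|\le1$ on $E_x$. Both are immediate off $E_x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

The convex hull of the first-coordinate projection of an honest set is an honest interval. It therefore suffices, in both parts of the theorem, to treat the two kinds of interval.

Take $\theta=\epsilon=c_0\{(\sqrt d/n)^{1/3}\wedge1\}$, and use Lemma~\ref{lem:outer} on $|x|>V_0\epsilon$. For $|x|\le V_0\epsilon$, put
\begin{equation}\label{deficit}
e_0=m_0(x)-\mu\E_\zeta\chi(I).
\end{equation}
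Let $H=\{\zeta:I>0\}$ if $e_0\ge0$, and $H=\{\zeta:I<0\}$ otherwise. Define
\[
\psi=\mu\chi(I)+e_01_H/\PP(H).
\]
Here $|e_0|\le C\epsilon$ and $\PP(H)\ge\Phi(-V_0-1)$. For small $c_0$, conditions \eqref{match} and \eqref{adm} hold, and $|D|\le C\epsilon(1+|\zeta|)$ on this window. Thus $\kappa\le C\epsilon^3$, so $n\kappa\le Cc_0^3\sqrt p$. By Lemma~\ref{lem:chi}, a further reduction of $c_0$ makes the total variation distance between $\bar P$ and $P_0^n$ at most $\alpha/2$.

An honest interval for $\theta^*$ contains $\epsilon$ with $\bar P$-probability at least $1-\alpha$. Under $P_0$ it therefore contains both $0$ and $\epsilon$ with probability at least $1-3\alpha$.

Under each $P_\omega$, a new patient's threshold is distributed as $\epsilon(Z_1+\zeta)$. Its modulus exceeds $\alpha\epsilon/2$ with probability at least $1-\alpha/2$. Under $P_0$, an honest patient interval therefore contains both $0$ and a point of modulus greater than $\alpha\epsilon/2$, with probability at least $1-3\alpha$. \qed

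\subsection{Proof of Theorem~\ref{thm:lower}(b)}

We first hide $s$ nuisance coefficients within the smooth class. We then move $\theta^*$ by an oscillation that cannot be seen without knowing them. The second idea is related to Gaussian deconvolution \citep{fan} and to the hidden oscillations of \citet{clwe}.

\emph{Step 1: the smooth family.} Put $\epsilon=c_0(s/n)^{\ell/(2\ell+1)}$. Let $\gamma$ be uniform on the ball of radius $\epsilon$ in the first $s$ coordinates of $W$, and write $t=\gamma^TW$. Choose a smooth function $\vartheta$ with values in $[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes off $[-1,1]$. With a large constant $C_0\ge2$, define
\[
h=C_0\{|t|+\epsilon+(|t|+\epsilon)^{1/\ell}\},\qquad \pi(x,t)=x-t\vartheta(x/h),\qquad m_\gamma=m_0(\pi(x,t)).
\]
Then $\pi=x-t$ for $|x-t|\le\epsilon$, and $|\partial_x\pi-1|\le\|\vartheta'\|_\infty/C_0$ everywhere. For large $C_0$ there are therefore $\mu_1>\mu$ and $c_1\in(0,1)$ such that
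\begin{equation}\label{slack}
(x-t)m_\gamma\ge\mu_1\rho(x-t)\ \text{ everywhere},\qquad \partial_xm_\gamma\ge\mu_1\ \text{ for }|x-t|\le c_1 .
\end{equation}
Also $|m_\gamma|\le C|x-t|$.

The derivatives of $t\vartheta(x/h)$ of order $1\le j<\ell$ are $O(|t|h^{-j})$, and its H\"older seminorm of order $\ell$ is $O(|t|h^{-\ell})$. These are bounded, since $h^j\ge|t|$ for all real $j\in[1,\ell]$. By the chain and product rules, $\varphi(x)m_\gamma$ satisfies condition (iii) of Definition~\ref{def}. Hence, for $c_0\le B\wedge1$ and $\Lambda\ge\Lambda_0$, the resulting law belongs to $\cH(s,\ell,\Lambda)$ and has $\beta^*=(0,\gamma)$.

\emph{Step 2: the rough family.} Choose a real even Schwartz function $J$ with $J(0)=1$ whose Fourier transform is supported in $\{1\le|u|\le2\}$. For a small constant $\iota>0$, put
\[
c_2=\alpha^4e^{-3},\qquad b=\frac{c_2\epsilon}{\sqrt{2\log(es)}},\qquad \theta=\iota b,\qquad
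F_\gamma=\frac{m_0(\theta)}{J(\iota)}J\Big(\frac{x-t}b\Big).
\]
The function $m_\gamma-z_1F_\gamma$ vanishes at $x=t+\theta z_1$. Moreover $|F_\gamma|\le C\theta$ and $|\partial_xF_\gamma|\le C\iota$. For small $\iota$, this function takes values in $(-1,1)$ and satisfies \eqref{margin} with $\beta^*=(\theta,\gamma)$. Indeed, on $|x-t|\le c_1$ its derivative is at least $\mu$ by \eqref{slack}. Elsewhere the slack $(\mu_1-\mu)c_1$ exceeds the changes of order $\theta$.

\emph{Step 3: $\gamma$ cannot be located.} In either family, the chi-square divergence of one observation from $P_0$ is at most
\[
C\{\E(t^2h)+\theta^2b\}\le C\epsilon^{2+1/\ell}\le s/n,
\]
provided that $c_0$ is small. Let $\widetilde\gamma$ be any possibly randomized estimator based on at most $n$ observations. If the data were drawn from $P_0$ independently of $\gamma$, a comparison of volumes would give $\PP(\|\widetilde\gamma-\gamma\|\le c_2\epsilon)\le c_2^s$. By the Cauchy--Schwarz inequality, in either family,
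\begin{equation}\label{converse}
\PP(\|\widetilde\gamma-\gamma\|\le c_2\epsilon)\le(c_2^se^s)^{1/2}\le\alpha^2e^{-s}.
\end{equation}
In particular, \eqref{converse} holds when $\widetilde\gamma$ is a draw from the posterior. In that case $\gamma$ and $\widetilde\gamma$ are independent and identically distributed given the data.

\emph{Step 4: a new patient.} Under the smooth mixture, let $q_0$ be the probability that the interval covers and has length at most $c_3\epsilon$. By Jensen's inequality, with probability at least $q_0^2$ it is this short and contains both $\gamma^TW_{\rm new}$ and $\widetilde\gamma^TW_{\rm new}$. Since $W_{\rm new}$ is Gaussian and independent of $(\gamma,\widetilde\gamma)$, inequality \eqref{converse} gives
\[
q_0^2\le\PP\big(|(\gamma-\widetilde\gamma)^TW_{\rm new}|\le c_3\epsilon\big)\le\alpha^2/e+c_3/c_2 .
\]
For small $c_3$ we obtain $q_0\le\alpha$. The length therefore exceeds $c_3\epsilon$ with probability at least $1-2\alpha$ under the mixture, and hence under one of its components.

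\emph{Step 5: one coefficient.} Let $\bar P_0$ and $\bar P_1$ be the smooth and rough mixtures. They give the same law to $(X_i,Y_i,W_i)_{i\le n}$, and under $\bar P_0$ the signs $Z_{i1}$ are uniform and independent of these variables. Thus
\[
{\rm KL}(\bar P_1\|\bar P_0)=n\log2-\mathrm{Ent},
\]
where $\mathrm{Ent}$ is the conditional entropy of the signs given these variables under $\bar P_1$. By the chain rule, $\mathrm{Ent}$ is at least the sum over $i$ of the entropy of $Z_{i1}$ given all the remaining data.

The corresponding conditional mean of $Z_{i1}$ is $-Y_i\bar F/(1+Y_i\bar m)$. Here $\bar F$ and $\bar m$ are the averages of $F_\gamma$ and $m_\gamma$ at $(X_i,W_i)$ over the posterior given the other $n-1$ observations. A sign with mean $u$ has entropy at least $\log2-u^2$, and $|\bar m|\le\sup|m_0|<1$. Therefore ${\rm KL}\le Cn\E\bar F^2$.

The pair $(X_i,W_i)$ is independent of this posterior. Bound the density of $X_i$ by one, and expand $\bar F^2$ using two posterior draws $\gamma,\widetilde\gamma$. By Parseval's identity,
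\begin{align*}
\E_W\int J\Big(\frac{x-\gamma^TW}b\Big)J\Big(\frac{x-\widetilde\gamma^TW}b\Big)dx
&=\frac b{2\pi}\int|\widehat J(u)|^2e^{-u^2\|\gamma-\widetilde\gamma\|^2/(2b^2)}du\\
&\le Cb\,e^{-\|\gamma-\widetilde\gamma\|^2/(2b^2)} .
\end{align*}
Using \eqref{converse} and $nb^3\le n\epsilon^{2+1/\ell}\le s$, we find
\[
{\rm KL}\le Cn\theta^2b\big\{e^{-c_2^2\epsilon^2/(2b^2)}+e^{-s}\big\}\le C\iota^2s\big\{(es)^{-1}+e^{-s}\big\}\le C\iota^2 .
\]
For small $\iota$, Pinsker's inequality bounds the total variation distance by $\alpha$. Under $\bar P_0$, an honest interval thus contains both $0$ and $\theta$ with probability at least $1-3\alpha$. The same holds under one component of $\bar P_0$. \qed

\subsection{Proof of Theorem~\ref{thm:nomargin}}

Take $\epsilon=c_0\{(d/n)^{1/3}\wedge1\}$ and $p_x=\PP(\epsilon|\zeta|<|x|)$. Define
\[
\psi=m_0(x)\,1\{\epsilon|\zeta|<|x|\}/p_x,
\]
with $\psi=0$ at $x=0$. Choose $V$ so that $p_x\ge\sup|m_0|$ for $|x|>V\epsilon$. For $|x|\le V\epsilon$ we have $p_x\ge c|x|/\epsilon$, and hence $|\psi|\le C\epsilon$. Thus \eqref{match} holds for small $c_0$, and $(x-\epsilon\zeta)\psi\ge0$.

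Since $\psi$ is even in $\zeta$, we have $\kappa_1=0$. Also
\[
\kappa\le C\int x^2(1-p_x)p_x^{-1}\,dx\le C\epsilon^3 .
\]
For small $c_0$, Lemma~\ref{lem:chi} makes the total variation distance between $\bar P$ and $P_0^n$ at most $\alpha/2$.

Now replace $\psi$ by $(1-\mu_n)\psi+\mu_n\chi(x-\epsilon\zeta)$, where $\mu_n=\alpha/(2n)$. This moves the mixture by at most $\alpha/2$ in total variation, and each component lies in $\cM_Q(\mu_n)$ with $\|\beta^*\|=\epsilon$. Under $P_0$, an honest set therefore contains both $0$ and a point of norm $\epsilon$ with probability at least $1-3\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Put $v_0=\sqrt{\mu/(\lambda-\mu)}$, $a=v_0r$ and $\hb=0$. Then $a\to0$ and $na^3\asymp\sqrt d$. Define
\[
\varsigma=\E K_a(X)^2\sim\frac{3\varphi(0)}{5a},\qquad s_n=\frac{\sqrt{2d}\,\varsigma}n\asymp a^2,\qquad \widetilde T=T/s_n .
\]
Under $P_0$ we have $\sG=0$, and $\sA$ equals $\sA_0\sim\lambda\varphi(0)a^2/5$, because $\int t^2K=1/5$. Under any law with design $Q$, the standard deviation of $\bar\eta$ is $O(d^{-1/4}a^2)$.

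\emph{Step 1: the limit of $\widetilde T$.} We use Theorem 1 of \citet{hall}. Let $H_n$ be a symmetric degenerate kernel of i.i.d.\ variables $O_i$, and put $G_n(x,y)=\E[H_n(O_1,x)H_n(O_1,y)]$. If
\[
\{\E G_n^2+n^{-1}\E H_n^4\}/(\E H_n^2)^2\to0,
\]
then $\sum_{i<j}H_n(O_i,O_j)$ is asymptotically normal with mean zero and variance $n^2\E H_n^2/2$. Laws depending on $n$ are covered by writing each observation as a function of a uniform variable.

Take $H_n=(\xi_1-\sG)^T(\xi_2-\sG)$ along any sequence of laws with design $Q$. Since $Y^2=1$, we have $\Sigma=\varsigma I-\sG\sG^T$. Hence
\[
\E H_n^2=\tr\Sigma^2\sim d\varsigma^2,\qquad \E G_n^2=\tr\Sigma^4\le d\varsigma^4,\qquad
\E H_n^4\le C\E(\xi_1^T\xi_2)^4\le Cd^2a^{-6}.
\]
Hall's ratio is $O\{1/d+1/(na^2)\}$, which tends to zero. The linear term in \eqref{hoeff} has standard deviation at most
\[
2\|\sG\|\sqrt{\varsigma/n}\le Cd^{-1/4}(\|\sG\|^2+s_n).
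\]
Therefore
\begin{equation}\label{clt}
\widetilde T=\{1+o_P(1)\}\|\sG\|^2/s_n+N_n,\qquad N_n\stackrel d\to N(0,1).
\end{equation}

\emph{Step 2: the least possible drift.} Consider a sequence in $\cM_Q(\mu)$ with $\|\beta^*\|\ge r$ and $\sA\le\sA_0+2d^{-1/8}a^2$. We claim that
\begin{equation}\label{drift}
\limsup\PP(\widetilde T\le x)\le\Phi(x-\sigma)\qquad\text{for every }x .
\end{equation}
By passing to subsequences, we may assume that $\|\beta^*\|$ tends to zero or stays away from zero. In the second case Lemma~\ref{lem:key} gives $\|\sG\|\ge c$, so $\|\sG\|^2/s_n\to\infty$.

In the first case, the inequality $\rho(t)\ge t^2-|t|^3$ gives
\[
\E[K_a(X)\rho(X-\beta^{*T}Z)]\ge\varphi(0)\big(a^2/5+\|\beta^*\|^2\big)-o(\|\beta^*\|^2).
\]
Insert this into \eqref{key}, and use $(\lambda-\mu)a^2=\mu r^2\le\mu\|\beta^*\|^2$. We obtain $\|\sG\|\ge\{\frac45\varphi(0)\mu-o(1)\}r$. Consequently
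\[
\frac{\|\sG\|^2}{s_n}\ge\{1-o(1)\}\frac{16\,\varphi(0)\mu^2v_0}{15}\cdot\frac{nr^3}{\sqrt{2d}}\longrightarrow\sigma .
\]
In both cases \eqref{clt} proves \eqref{drift}. Since the sequence was arbitrary, the bound is uniform over these laws and extends to their mixtures.

\emph{Step 3: attainment.} Fix $\alpha'<\alpha$. Report the open ball of radius $r$ if
\[
\widetilde T\le\sigma-z_{\alpha'}\quad\text{and}\quad\bar\eta\le\sA_0+d^{-1/8}a^2,
\]
and report $\R^d$ otherwise. Coverage can fail only when $\|\beta^*\|\ge r$. If $\sA>\sA_0+2d^{-1/8}a^2$, the second condition holds with probability $O(d^{-1/4})$. Otherwise \eqref{drift} bounds the probability of the first by $\alpha'+o(1)$. The set is thus honest for large $n$.

Under $P_0$, the ball is reported with probability tending to $\Phi(\sigma-z_{\alpha'})$. Letting $\alpha'\uparrow\alpha$ gives $\liminf\Pi_n(r)\ge\Phi(\sigma-z_\alpha)$.

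\emph{Step 4: nearly least favourable laws.} Take $\theta=0$ and $\epsilon=r$. Fix $V\ge V_0\vee v_0$ and $\iota\in(0,1)$, and use Lemma~\ref{lem:outer} on $|x|>Vr$.

For $x=rv$ with $0<v\le V$, let $e_0$ be as in \eqref{deficit}. It is positive, because $\chi(x+t)+\chi(x-t)\le2\chi(x)$ for $x\ge0$. Moreover $e_0/r\to(\lambda-\mu)v$ uniformly in $v$. Put $u(v)=v\wedge(v_0^2/v)$. Let $p_v$ be the density, with respect to $N(0,1)$, of the uniform law on $[u(v)-\iota,u(v)]$. Define
\[
\psi=\mu\chi(x-r\zeta)+e_0\,p_v(\zeta).
\]
Extend this to negative $x$ by $\psi(-x,-\zeta)=-\psi(x,\zeta)$, and put $\psi=\mu\chi(-r\zeta)$ at $x=0$.

The density $p_v$ is bounded by $C/\iota$ and supported on $\{\zeta\le v\}$. Hence \eqref{match} and \eqref{adm} hold for large $n$. Also $\kappa=O(r^3)$, so $n\kappa/p\to0$. Uniformly in $|v|\le V$,
\[
r^{-1}\E_\zeta[\zeta D]\longrightarrow-\mu\big(1-v^2/v_0^2\big)_+-(\lambda-\mu)|v|\iota/2 .
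\]
The region $|x|>Vr$ contributes at most $Cr^3\int_{|v|>V}v^2e^{-cv^2}dv$ to $\kappa_1$. Finally, $\int(1-v^2/v_0^2)_+^2\,dv=16v_0/15$.

Given $\delta>0$, we may therefore choose $V$ large and then $\iota$ small so that $\limsup n\kappa_1/\sqrt{2d}\le\sigma+\delta$. By Lemma~\ref{lem:chi},
\begin{equation}\label{second}
\limsup\E_0L^2\le e^{(\sigma+\delta)^2}.
\end{equation}
Each component of $\bar P$ has $\|\beta^*\|=r$, and has $\sA=\sA_0$ by \eqref{match}. So \eqref{drift} applies to $\bar P$.

\emph{Step 5: no set does better.} We identify the likelihood ratio by showing that $\widetilde T$ accounts for its whole second moment, an argument of the kind used by \citet{janson}. For $M>\sigma-z_\alpha$, let
\[
\Psi(t)=\exp\{\sigma(t\wedge M)-\sigma^2/2\}.
\]
This function is bounded, continuous and nondecreasing. With $N\sim N(0,1)$, relations \eqref{clt}, \eqref{drift} and \eqref{second} give
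\[
\limsup\E_0\{L-\Psi(\widetilde T)\}^2\le e^{(\sigma+\delta)^2}-2\E\Psi(N+\sigma)+\E\Psi(N)^2=:R^2 .
\]
Both expectations on the right tend to $e^{\sigma^2}$ as $M\to\infty$. Hence $R$ can be made arbitrarily small.

For an honest set $\cC$, the event $\mathcal A=\{\cC\subset\{\|\beta\|<r\}\}$ satisfies $\E_0[L1_{\mathcal A}]=\bar P(\mathcal A)\le\alpha$. Put $k=\Psi(\sigma-z_\alpha)$, which does not depend on $M$ or $\delta$. Pointwise,
\[
k1_{\mathcal A}\le\Psi(\widetilde T)1_{\mathcal A}+\{k-\Psi(\widetilde T)\}_+ .
\]
A Gaussian integral gives $\E\{k-\Psi(N)\}_+=k\Phi(\sigma-z_\alpha)-\alpha$. Taking expectations under $P_0$, we conclude that
\[
\limsup\Pi_n(r)\le\Phi(\sigma-z_\alpha)+R/k .
\]
Letting $R\to0$ completes the proof. \qed

\end{document}
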